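# EXACT TENSORIZATION OF POSTERIOR DRIFT PROFILES BY FUBINI'S THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The posterior drift profile of a data law records how far, in Wasserstein distance, a Lipschitz log-likelihood can move that law. The main structural theorem about this profile says that it is exactly additive over independent coordinates. We prove that theorem, in full generality, from a telescoping sum and Fubini's theorem. Once its denominator is cleared, a profile bound is linear in the likelihood. It can therefore be applied along each coordinate line and integrated. The resulting proof of the identity forms no marginal or conditional law of the posterior and constructs no coupling. Unbounded metrics and infinite profiles are included, and the same sum gives the theorem's sequential form. We also shorten the proofs of the drift bounds for bounded coordinates, sampling without replacement, and one-sided local sensitivity.

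## 1 INTRODUCTION

A statistic chosen after looking at a dataset may behave differently on that dataset than on a new one. Bayes' rule describes the difference. If the data have law $P$ and the observed choice has log-likelihood $g$, then the data, given that choice, have law $Q_g=e^gP/\mathbb E_Pe^g$.

Anonymous (n.d.), which we call the *source paper*, measures this effect by the posterior drift profile $\Theta_{P,d}(\eta)$, the supremum of $W_{1,d}(Q_g,P)$ over $\eta$-Lipschitz $g$. Its Theorems 1 and 2 convert a profile bound into accuracy and concentration guarantees, each by a short deduction from the definition. For a sample of independent records, the profile itself is supplied by its Theorem 3:

$$\Theta_{\bigotimes_iP_i,\ \sum_ia_id_i}(\eta)=\sum_ia_i\,\Theta_{P_i,d_i}(a_i\eta).$$

This is the theorem we reprove.

The obstacle is that $g$ may make the coordinates dependent. Both proofs in the source paper reveal the posterior one coordinate at a time. They must first show that integrating out the unrevealed coordinates leaves a Lipschitz log-density. They then assemble the coordinate bounds through Doob increments or through a sequential coupling. We instead work under the product law and carry $e^g$ along as a weight. The only regularity fact needed is that a Lipschitz function remains Lipschitz when some of its arguments are fixed.

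### 1.1 Main results and contributions

**A direct proof of exact tensorization.** Theorem 1 below contains both assertions of the source paper's Theorem 3, under the same hypotheses. Apart from basic integration theory, the only result used is Kantorovich–Rubinstein duality. The source paper uses it too, and it makes no reference to products.

**Shorter proofs of three related bounds.** The bounded-coordinate estimate follows from the same calculation on arbitrary measurable spaces (Section 4.1). The estimate for sampling without replacement becomes a corollary of the product case (Section 4.2). Fixing the other coordinates also simplifies the one-sided local bound (Section 5). None of these is needed for Theorem 1.

**Relation to existing methods.** Replacing coordinates one by one with independent copies is a classical device (Lindeberg, 1922). Its closest use to ours is the covariance identity of Chatterjee (2008, Lemma 2.3). The closest transport result is Lemma 2.8 of Guillin et al. (2009), which also fixes all coordinates but one and is proved with optimal couplings. Our contribution is to observe that the profile is the best constant in a linear inequality, to which replacement applies directly. Appendix A compares the arguments.

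## 2 POSTERIOR DRIFT PROFILES IN LINEAR FORM

Let $(\Omega,d)$ be a Polish metric space and $P$ a law with finite first moment. As in the source paper, Lipschitz conditions are imposed on the support of $P$, so we take $\Omega$ to be that support. A real-valued *score* $g$ is *admissible* if $\mathbb E_Pe^g<\infty$ and $Q_g$ has finite first moment. For independent $U,V\sim P$, this is equivalent to

$$\mathbb E\big[e^{g(U)}\big(1+d(U,V)\big)\big]<\infty, \tag{1}$$

because $\mathbb E\,d(u,V)$ differs by a bounded amount from the distance between $u$ and a fixed point.

**Definition 1** (Posterior drift profile; Anonymous, n.d.)**.** *For $\eta\ge0$, let $\Theta_{P,d}(\eta)\in[0,\infty]$ be the supremum of $W_{1,d}(Q_g,P)$ over admissible $\eta$-Lipschitz scores $g$.*

Kantorovich–Rubinstein duality (Villani, 2009, Remark 6.5) states that any two laws with finite first moments on a Polish metric space satisfy

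$$W_{1,d}(Q,P)=\sup_{\mathrm{Lip}_d(f)\le1}\big(\mathbb E_Qf-\mathbb E_Pf\big). \tag{2}$$

So the profile is the supremum of $\mathbb E_{Q_g}f-\mathbb E_Pf$ over both $g$ and $f$.

**Proposition 1** (Linear form)**.** *Let $U,V\sim P$ be independent. If $\gamma$ is an admissible $\rho$-Lipschitz score and $\phi$ is $a$-Lipschitz with $a>0$, then*

$$\mathbb E\big[e^{\gamma(U)}\big(\phi(U)-\phi(V)\big)\big]\le a\,\Theta_{P,d}(\rho)\;\mathbb E\,e^{\gamma(U)}. \tag{3}$$

*Proof.* The left side equals $(\mathbb E_{Q_\gamma}\phi-\mathbb E_P\phi)\,\mathbb Ee^{\gamma(U)}$. Use (2) with $f=\phi/a$. □

## 3 EXACT TENSORIZATION

For $i=1,\dots,n$, let $P_i$ have finite first moment on a Polish metric space $(\Omega_i,d_i)$, and let $a_i>0$. Put

$$P=\bigotimes_{i=1}^nP_i,\qquad d_a(x,y)=\sum_{i=1}^na_id_i(x_i,y_i),\qquad \Theta_i=\Theta_{P_i,d_i}.$$

The support of $P$ is the product of the coordinate supports.

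**Theorem 1** (Product tensorization; Anonymous, n.d., Theorem 3)**.** *For all $\eta\ge0$,*

$$\Theta_{P,d_a}(\eta)=\sum_{i=1}^na_i\Theta_i(a_i\eta). \tag{4}$$

*Next, let $Q\ll P$ have finite first moment, and let $\rho_1,\dots,\rho_n\ge0$ be constants. Suppose that, for each $i$ and $Q$-almost every $x_{<i}$, the conditional law $Q_i(\cdot\mid x_{<i})$ of coordinate $i$ has a $\rho_i$-Lipschitz log-density with respect to $P_i$. Then*

$$W_{1,d_a}(Q,P)\le\sum_{i=1}^na_i\Theta_i(\rho_i). \tag{5}$$

*Proof.* **Upper bound in (4).** Let $g$ be an admissible $\eta$-Lipschitz score, let $f$ be $1$-Lipschitz, and let $X,Y\sim P$ be independent. Write

$$f(X)-f(Y)=\sum_{i=1}^n\Delta_i,\qquad \Delta_i=f(X_{<i},X_i,Y_{>i})-f(X_{<i},Y_i,Y_{>i}). \tag{6}$$

Since $|\Delta_i|\le d_a(X,Y)$, each $e^{g(X)}\Delta_i$ is integrable by (1).

Fix every variable except $X_i$ and $Y_i$. Then $g(X)=\gamma(X_i)$ and $\Delta_i=\phi(X_i)-\phi(Y_i)$, where $\gamma=g(X_{<i},\cdot\,,X_{>i})$ is $a_i\eta$-Lipschitz and $\phi=f(X_{<i},\cdot\,,Y_{>i})$ is $a_i$-Lipschitz. By (1) and Fubini's theorem, $\gamma$ is almost surely admissible. Apply (3) and integrate over the fixed variables:

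$$\mathbb E\big[e^{g(X)}\Delta_i\big]\le a_i\Theta_i(a_i\eta)\;\mathbb E\,e^{g(X)}. \tag{7}$$

Summing over $i$ and dividing by $\mathbb Ee^{g(X)}$ gives $\mathbb E_{Q_g}f-\mathbb E_Pf\le\sum_ia_i\Theta_i(a_i\eta)$.

**Lower bound in (4).** On each $\Omega_i$, take an admissible $a_i\eta$-Lipschitz score $g_i$ and a $1$-Lipschitz $f_i$. Then $g=\sum_ig_i(x_i)$ is admissible and $\eta$-Lipschitz, with $Q_g=\bigotimes_iQ_{g_i}$. Testing against the $1$-Lipschitz function $\sum_ia_if_i(x_i)$ gives

$$\Theta_{P,d_a}(\eta)\ge\sum_ia_i\big(\mathbb E_{Q_{g_i}}f_i-\mathbb E_{P_i}f_i\big).$$

Take the supremum, finite or not, over each pair $(g_i,f_i)$.

**The bound (5).** Use (6) with independent $X\sim Q$ and $Y\sim P$, and condition on $(X_{<i},Y_{>i})$. This fixes $\phi$, leaves $Y_i$ with law $P_i$, and gives $X_i$ the law $Q_i(\cdot\mid X_{<i})$. That law has a $\rho_i$-Lipschitz score by hypothesis, and it almost surely has finite first moment because $Q$ does. Hence $\mathbb E\Delta_i\le a_i\Theta_i(\rho_i)$. Sum over $i$ and apply (2). □

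**Why dependence costs nothing.** The section $\gamma$ varies with the other coordinates, and so does its normalizing constant. Inequality (3) has that constant as a factor on the right, so integration simply turns it into the global normalizing constant in (7).

**The marginalization lemma is not used implicitly.** The proof of (4) works for classes of scores for which that lemma is false. Replace the $a_i\eta$-Lipschitz scores on $\Omega_i$ by any class that contains zero and is closed under adding constants. On the product, allow every admissible score whose coordinate sections lie in these classes. The same proof shows that the worst drift is the weighted sum of the coordinate worst drifts.

For example, take uniform coordinates on $[-1,1]$ and affine scores of slope at most one in absolute value. The score $g(x)=x_1x_2$ is allowed. Integrating out $x_2$ produces the score $\log(\sinh(x_1)/x_1)$, which is outside the class.

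## 4 COMPUTING PROFILES: TWO CONSEQUENCES

We now recover the drift estimates in Propositions 2 and 3 of the source paper.

### 4.1 Bounded coordinates

Let $\mathrm{osc}_i(f)$ be the supremum of $|f(x)-f(y)|$ over pairs that agree outside coordinate $i$.

**Proposition 2** (Bounded-coordinate drift)**.** *Let $P$ be a finite product of arbitrary probability spaces. If $f,g$ are measurable, with $\mathrm{osc}_i(f)\le c_i<\infty$ and $\mathrm{osc}_i(g)\le\epsilon_i<\infty$, then*

$$|\mathbb E_{Q_g}f-\mathbb E_Pf|\le\sum_ic_i\tanh(\epsilon_i/4).$$

*Proof.* On one coordinate, a score of oscillation at most $\epsilon$ preserves null events and raises the log-odds of an event by at most $\epsilon$. With $s(t)=1/(1+e^{-t})$, the probability of the event therefore rises by at most

$$\max_t\,[s(t+\epsilon)-s(t)]=s(\epsilon/2)-s(-\epsilon/2)=\tanh(\epsilon/4).$$

Integrating over the level sets of a function $\phi$ of oscillation at most $c$ gives (3), with $c\tanh(\epsilon/4)$ in place of $a\Theta_{P,d}(\rho)$. Use this inequality in (7) and sum. All integrals exist because $f$ and $g$ are bounded. Finally, replace $f$ by $-f$. □

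Zero weights and uncountable coordinate spaces need no separate treatment.

### 4.2 Sampling without replacement

Let $P$ be uniform on the $K$-element subsets of $[N]$, with $1\le K\le N-1$, and let $d_{\rm sw}(S,T)=|S\setminus T|$.

**Proposition 3** (Slice profile)**.** *For $\eta\ge0$, we have $\Theta_{P,d_{\rm sw}}(\eta)\le\min(K,N-K)\tanh(\eta/4)$.*

*Proof.* Generate the sample by the Fisher–Yates shuffle (Knuth, 1997, Section 3.4.2). Start with the array $(1,\dots,N)$. For $i=1,\dots,K$, exchange the entries in positions $i$ and $J_i$, where the $J_i$ are independent and $J_i$ is uniform on $\{i,\dots,N\}$. The set $S(J)$ of the first $K$ entries has law $P$.

Change one $J_i$ to $J_i'$. After step $i$, the two arrays agree outside the positions $i,J_i,J_i'$. Later steps permute the positions of both arrays in the same way. The two samples therefore agree outside a set of at most three labels. Since they have equal size, they are at swap distance at most one.

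Thus, for $1$-Lipschitz $f$ and $\eta$-Lipschitz $g$, Proposition 2 applies to $f\circ S$ and $g\circ S$ with $c_i=1$ and $\epsilon_i=\eta$. It gives the bound $K\tanh(\eta/4)$. Complementation is an isometry onto the $(N-K)$-element subsets, so $K$ may be replaced by $N-K$. □

## 5 ONE-SIDED LOCAL PROFILES

Let $P=\bigotimes_{i=1}^nP_i$ on standard Borel spaces. Following the source paper, write $h\in\mathcal C_L$ if $h$ is measurable and there are measurable weights $w_i\ge0$ such that, for all $x,y$,

$$h(x)-h(y)\le\sum_iw_i(x)\mathbf 1_{\{x_i\ne y_i\}},\qquad \sum_iw_i(x)^2\le L^2. \tag{8}$$

Such functions are bounded. Because the weights depend on $x$, we do use a coupling here. As before, we only ever examine the score along a single coordinate line.

**Theorem 2** (Local drift; Anonymous, n.d., Theorem 4)**.** *If $g\in\mathcal C_\eta$ and $h\in\mathcal C_L$, then $\mathbb E_{Q_g}h-\mathbb E_Ph\le L\eta$.*

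*Proof.* Let $b_i$ be the weights of $g$, and let $x_{-i}$ denote $x$ without coordinate $i$. Under $Q_g$, coordinate $i$ given the others has $P_i$-density

$$q_i(x)=\frac{e^{g(x)}}{\int e^{g(x_{-i},v)}P_i(dv)}.$$

By (8), $1/q_i(x)\ge e^{-b_i(x)}\ge1-b_i(x)$.

Start from $X^0\sim Q_g$. For $i=1,\dots,n$, obtain $X^i$ from $X^{i-1}$ by redrawing coordinate $i$ from this conditional law. Every $X^i$ has law $Q_g$, and $X^n_i=X^i_i$.

After step $i$, use fresh randomness to set $Y_i=X^i_i$ with probability $\min\{1,1/q_i(X^i)\}$. Otherwise draw $Y_i$ from the law proportional to $(1-q_i(X^i_{-i},\cdot))_+P_i$. This second case has probability zero when that measure vanishes. Given everything before step $i$, the $P_i$-density of $Y_i$ is $\min\{q_i,1\}+(1-q_i)_+=1$. Hence $Y\sim P$.

The chain never uses the randomness that produces $Y$, so

$$\Pr\big(Y_i\ne X^n_i\mid X^0,\dots,X^n\big)\le b_i(X^i).$$

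By (8) and Cauchy–Schwarz,

$$\mathbb E\big[h(X^n)-h(Y)\big]\le\mathbb E\sum_iw_i(X^n)\,b_i(X^i)\le\Big(\sum_i\mathbb E_{Q_g}w_i^2\Big)^{1/2}\Big(\sum_i\mathbb E_{Q_g}b_i^2\Big)^{1/2}\le L\eta.\qquad\square$$

## 6 CONCLUSION

Exact tensorization of posterior drift requires no analysis of the posterior's dependence structure. The one-coordinate inequality is linear in the likelihood, so it can be integrated over the other coordinates and summed. Additive scores and statistics show that nothing is lost. Since the theorem is unchanged, the source paper's transfer and concentration guarantees for product data follow from it as before.

## REFERENCES

Anonymous. Posterior drift profiles for adaptive generalization and concentration. Manuscript under double-blind review, n.d.

Guy Bresler and Dheeraj Nagaraj. Stein's method for stationary distributions of Markov chains and application to Ising models. *The Annals of Applied Probability*, 29(5), 2019. arXiv:1712.05743.

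Sourav Chatterjee. A new method of normal approximation. *The Annals of Probability*, 36(4):1584–1610, 2008. arXiv:math/0611213.

Roland L. Dobrushin. Prescribing a system of random variables by conditional distributions. *Theory of Probability and Its Applications*, 15(3):458–486, 1970.

Arnaud Guillin, Christian Léonard, Liming Wu, and Nian Yao. Transportation-information inequalities for Markov processes. *Probability Theory and Related Fields*, 144:669–695, 2009. Lemma numbering follows arXiv:0706.4193.

Donald E. Knuth. *The Art of Computer Programming, Volume 2: Seminumerical Algorithms*. Addison-Wesley, third edition, 1997.

Jarl W. Lindeberg. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Mathematische Zeitschrift*, 15:211–225, 1922.

Katalin Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 32(3):445–446, 1986.

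Katalin Marton. A measure concentration inequality for contracting Markov chains. *Geometric and Functional Analysis*, 6(3):556–571, 1996.

Gesine Reinert and Nathan Ross. Approximating stationary distributions of fast mixing Glauber dynamics, with applications to exponential random graphs. *The Annals of Applied Probability*, 29(5), 2019. arXiv:1712.05736.

Cédric Villani. *Optimal Transport: Old and New*. Springer, 2009.

Neng-Yi Wang and Liming Wu. Convergence rate and concentration inequalities for Gibbs sampling in high dimension. *Bernoulli*, 20(4), 2014. arXiv:1410.4329.

## A COMPARISON WITH PRIOR WORK

**The source paper's two proofs.** Both deduce the upper bound in (4) from (5), so both must verify the hypothesis of (5) for $Q_g$. We prove (4) without passing through (5). Table 1 compares our argument with the shorter of the two, given in Section 5.1 and Appendices A.1–A.3 of the source paper.

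Table 1: Steps in the proof of the identity (4).

| Task | Source paper | Section 3 |
|---|---|---|
| Obtain a one-coordinate score | Integrate out a suffix and prove that the result is log-Lipschitz | Restrict $g$ to a line |
| Obtain a one-coordinate test | Form Doob increments of a clipped test, check centering and sensitivity, and pass to the limit | Restrict $f$ to a line |
| Combine the bounds | Disintegrate the posterior along prefixes | Apply Fubini's theorem under $P\otimes P$ |
| Prove the lower bound | Prove additivity of $W_1$ using optimal couplings | Test against a sum |

The two telescoping sums are related: the source paper's Doob increment equals $\mathbb E[\Delta_i\mid X]$. The main saving comes from pairing $\Delta_i$ with the whole weight $e^{g(X)}$, which removes the marginalization and the disintegration. The product tilts in our lower bound are those of the source paper. Its second proof uses a sequential coupling in the manner of Marton (1986), and also needs a measurable selection theorem.

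**Conditioning on all other coordinates.** Guillin et al. (2009, Lemma 2.8) prove a subadditivity inequality for general additive costs. In our setting it reads

$$W_{1,d_a}(Q,P)\le\sum_ia_i\,\mathbb E_Q\,W_{1,d_i}\big(Q(\cdot\mid X_{-i}),P_i\big).$$

This also implies the upper bound in (4), and it anticipates the idea of fixing all other coordinates. Their proof starts from an optimal coupling of $Q$ and $P$ and redraws one coordinate pair from a conditionally optimal coupling. It thus relies on the existence of optimal couplings and on a measurable choice of them. Section 3 needs neither, and it also gives (5) and the lower bound. Comparison of laws through single-site conditionals goes back to Dobrushin (1970). Reinert & Ross (2019) and Bresler & Nagaraj (2019) give versions for binary coordinates using Stein's method and Glauber dynamics.

**Replacement and covariance identities.** The left sides of (7) sum to $\mathrm{Cov}_P(e^g,f)$. For square-integrable functions, symmetrizing each term in $(X_i,Y_i)$ and averaging over coordinate orders gives the identity of Chatterjee (2008, Lemma 2.3). We use one order and do not symmetrize, so that each term is exactly the left side of (3). The decomposition itself is not new.

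**Shuffles and Gibbs updates.** Encoding a permutation by independent choices, as in Section 4.2, is a standard device. In Section 5, the maximal coupling and the final Cauchy–Schwarz step follow Marton (1996) and the source paper. We replace the source paper's sequential revelation by one sweep of the Gibbs sampler; Wang & Wu (2014) study transport bounds for this sampler. Since the sweep preserves $Q_g$, the suffix integrals, the conditional averages of the weights, and the associated Jensen inequalities are no longer needed.
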